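# Six versus Seven Pose Coordinates in Rigid Motion Gaussian Processes, with Application to Visual Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $SE(3)$ kernel of Omainska et al. is a squared exponential kernel in the twelve entries of a pose. We determine how far this number can be reduced when a velocity field drawn from their prior is learned from $N$ noisy samples with a squared exponential kernel in other coordinates. With hyperparameters in a fixed compact set, any six bounded coordinates that are continuous on an open set leave a uniform error of at least $N^{-O(\log\log\log N/\log\log N)}$, which decays more slowly than every power of $N$. Free tuning of amplitude and length scale can restore a polynomial rate, but costs an unbounded factor in posterior variance. Seven coordinates suffice: we construct a smooth embedding that reaches the optimal rate $N^{-1/2}$ up to logarithms, for all fixed hyperparameters and suitably placed data. In the same setting, position and unit quaternion reach only $N^{-1/4+o(1)}$. The gap carries over to visual pursuit with sufficiently large fixed gains, where the lower bounds require locally analytic coordinates.**

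## I. Introduction

A pursuer that learns the velocity field of its target must choose how to present a pose to the regression model. For Gaussian Processes (GPs), proposals include axis-angle vectors [2], dual quaternions [3] and rotation matrices [1], [4]. Omainska et al. [1] use the homogeneous matrix, bound the learning and pursuit errors, and observe in simulation that their kernel outperforms the squared exponential kernel in axis-angle coordinates. Their kernel needs twelve numbers for six degrees of freedom. This letter asks how many of them are necessary.

The known restrictions on rotation coordinates are topological. A continuous injective representation of $SO(3)$ needs five numbers [5], [6], and the consequences for learning are examined in [7], [8]. For full poses, topology excludes nothing. Indeed, $SO(3)$ embeds in $\mathbb R^5$ with trivial normal bundle, so $SE(3)$ embeds smoothly in $\mathbb R^6$.

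On the statistical side, squared exponential kernels of fixed width are slow for targets of finite smoothness [9], [10], and they can be overconfident [11]. Rescaling gives nearly parametric rates for analytic targets [12]. The finite-smoothness bounds do not apply here, because a sample from the prior of [1] is an entire function of position and axis-angle vector. The obstruction we find is local. It arises because every column of a rotation matrix has unit length.

For targets drawn from the prior of [1], we prove:

(i) Lower bounds for six coordinates, with bounded and with freely tuned hyperparameters. Axis-angle vectors attain both orders.

(ii) A construction of seven smooth coordinates with the optimal rate exponent, and the exact, smaller exponent for unit quaternions.

(iii) Corresponding bounds for the pursuit loop of [1] at fixed gains.

*Notation:* $\|h\|_U=\sup_U|h|$. The degree-$n$ part of a power series $P$ is $P_n$, and $|P_n|_1$ is the sum of the moduli of its coefficients (its coefficient sum). Positive constants $c,C$ may change between occurrences and do not depend on $N$ or on polynomial degrees. The terms $O(\cdot)$, $o(\cdot)$ and the meaning of "large" may depend on the sample. We set
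$$\Lambda_2=\frac{\log N}{\log\log N},\qquad \Lambda_3=\frac{\log N}{\log\log\log N},\qquad \lambda_N=\frac{\Lambda_2}{\Lambda_3}\to0 .$$
For $m\sim a\Lambda_2$, both $m!$ and $m^m$ equal $N^{a+o(1)}$.

## II. Problem Setting

Let $\mathbb G=\mathbb B\times SO(3)$, where $\mathbb B\subset\mathbb R^3$ is a closed ball. For $g=(p,R)$ and positive $\rho_p,\rho_R,l_0,\sigma_0$, the kernel of [1] is
$$\mathrm k_{\rm Hom}(g,g')=\sigma_0^2e^{-\|w(g)-w(g')\|^2/2},\qquad w(g)=l_0^{-1}\big(\sqrt{\rho_p}\,p,\ \tfrac12\sqrt{\rho_R}\,R\big)\in\mathbb R^{12}.$$
Until Sec. IV we consider one component $f$ of the body velocity.

**Assumption 1.** We have $f\sim\mathcal{GP}(0,\mathrm k_{\rm Hom})$. For each $N$, the dataset consists of $y_j=f(g_j)+\zeta_j$, $j\le N$, with independent noise $\zeta_j\sim\mathcal N(0,\sigma_n^2)$ of known positive variance. Each $g_j\in\mathbb G$ may depend on earlier observations. The datasets need not be nested.

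An *encoder* is a bounded Borel map $\iota:\mathbb G\to\mathbb R^d$. The learner uses the kernel
$$\mathrm k_\iota(g,g')=\sigma_f^2\exp\big(-\|\iota(g)-\iota(g')\|^2/2l^2\big),\tag{1}$$
with posterior mean $\mu_N$ and posterior variance $\sigma_N^2$. The choice $\iota=w$ recovers [1].

The true posterior variance is at least $\sigma_0^2\sigma_n^2/(\sigma_n^2+N\sigma_0^2)$ at every pose. Hence no estimator has root mean square error $o(N^{-1/2})$. We seek the least $d$ for which (1) reaches the exponent $1/2$.

## III. Pose Coordinates and Learning Error

### A. Gaussian Process Regression

The reproducing kernel Hilbert space (RKHS) of the squared exponential kernel on $\mathbb R^d$ has the orthonormal basis [13]
$$\sigma_f\,e^{-z^\intercal z/2l^2}\,(z/l)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,\tag{2}$$
and it is translation invariant. Every $h$ in the RKHS $\mathcal H_\iota$ of (1) equals $H\circ\iota$ for a *lift* $H$ of the same norm. By Cauchy–Schwarz,
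$$\|h\|_{\mathbb G}\le\sigma_f\|h\|_\iota,\qquad |H(z_0+z)|\le\sigma_f\|h\|_\iota\,e^{\|z\|^2/l^2}\quad(z_0\in\mathbb R^d,\ z\in\mathbb C^d).\tag{3}$$

Similarly, $f=F\circ w$ with $F(w)=\sigma_0e^{-w^\intercal w/2}\sum_\alpha\xi_\alpha w^\alpha/\sqrt{\alpha!}$ and independent standard normal $\xi_\alpha$. Put $\Xi^2=\sigma_0^2\sum_\alpha2^{-|\alpha|}\xi_\alpha^2$, so that $\mathbb E\,e^{\Xi^2/4\sigma_0^2}<\infty$. Cauchy–Schwarz, followed by Cauchy's estimate at radius $\sqrt n$, gives
$$|F(w)|\le\Xi e^{2\|w\|^2}\ \text{ on }\mathbb C^{12},\qquad |F_n|_1\le\Xi C^n/\sqrt{n!}.\tag{4}$$

Let $\mathbf K$ be the Gram matrix of (1) and $\Gamma=\log\det(I+\sigma_n^{-2}\mathbf K)$. The posterior covariance is the reproducing kernel of the norm
$$\|h\|_N^2=\|h\|_\iota^2+\sigma_n^{-2}\textstyle\sum_jh(g_j)^2 .$$
Thus $\sigma_N(g)=\sup\{|h(g)|:\|h\|_N\le1\}$. The next three lemmas collect standard tools.

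**Lemma 1.** *Let the hyperparameters be deterministic. With probability at least $1-\delta$, every $h\in\mathcal H_\iota$ satisfies*
$$\|\mu_N-h\|_N\le\|h\|_\iota+\sigma_n^{-1}\sqrt N\|f-h\|_{\mathbb G}+\sqrt{\Gamma+2\log(1/\delta)}.$$

*Proof:* The normal equations give
$$\langle\mu_N-h,v\rangle_N=-\langle h,v\rangle_\iota+\sigma_n^{-2}\textstyle\sum_j\big((f-h)(g_j)+\zeta_j\big)v(g_j).$$
Take the supremum over $\|v\|_N\le1$. The squared supremum of the noise term is $\sigma_n^{-2}\zeta^\intercal\mathbf K(\mathbf K+\sigma_n^2I)^{-1}\zeta$. By the self-normalized inequality [14], this is at most $\Gamma+2\log(1/\delta)$ with probability at least $1-\delta$. ■

**Lemma 2.** *Let $r=\sup\|\iota\|$ and $\sigma_f(r/l)^m/\sqrt{m!}\le1/N$. Let $D$ be the dimension of the polynomials of degree below $m$ restricted to $\iota(\mathbb G)$. Every dataset has $\Gamma\le D\log(1+N\sigma_f^2/\sigma_n^2)+\sigma_n^{-2}$. If $N\ge2D^2+2$, some deterministic poses give $\|\sigma_N\|_{\mathbb G}^2\le CD/N$, with $C$ depending only on $\sigma_n$.*

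*Proof:* Split the basis (2) at degree $m$. Then $\mathbf K$ is a sum of two positive semidefinite matrices, one of rank at most $D$ and one of trace at most $1/N$. This bounds $\Gamma$. Also, each $h$ with $\|h\|_\iota\le1$ is uniformly within $1/N$ of an element $v$ of a fixed $D$-dimensional space $V$.

Apply the Kiefer–Wolfowitz theorem [15] and Carathéodory's theorem on a finite set that nearly norms $V$. They give a probability measure $\nu$ with at most $D^2+1$ atoms such that $\|v\|_{\mathbb G}^2\le2D\int v^2d\nu$ on $V$. Sample each atom $g$ at least $N\nu(g)/2$ times. If $\|h\|_N\le1$, then
$$\|v\|_{\mathbb G}^2\le(4D/N)\textstyle\sum_jv(g_j)^2\le CD/N.\qquad■$$

We call these poses a *balanced design*. For fixed hyperparameters we take $m=\lceil3\Lambda_2\rceil$. Whenever $D$ and $\Gamma$ are bounded by powers of $\log N$, Lemma 1 with $\delta=N^{-2}$ shows that a balanced design satisfies
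$$\|f-\mu_N\|_{\mathbb G}\le(\log N)^C\Big(\|f-h\|_{\mathbb G}+\frac{1+\|h\|_\iota}{\sqrt N}\Big)\quad\text{for all }h\in\mathcal H_\iota,\tag{5}$$
almost surely for large $N$.

**Lemma 3.** *Fix $l$ and let $m$ be large. For a polynomial $P$ of degree at most $m$, put $[P]=\sum_n|P_n|_1\sqrt{n!}$. Some $h\in\mathcal H_\iota$ satisfies $\sigma_f\|h\|_\iota\le C^m[P]$ and $\|h-P\circ\iota\|_{\mathbb G}\le m^{-4m}[P]$.*

*Proof:* With $s=\|z\|^2/2l^2$, take $P(z)e^{-s}\sum_{j<5m}s^j/j!$. Its distance from $P$ is at most $|P|s^{5m}/(5m)!$. The norm bound follows from (2) and $(n+2j)!\le3^{n+2j}n!\,j!^2$. ■

We also use three classical inequalities [16] for polynomials of degree $m$.

- **Bernstein.** A polynomial bounded by $1$ on $[-1,1]$ is bounded by $r^m$ on the filled ellipse $\mathcal E_r$ with foci $\pm1$ and semiaxis sum $r$. Consequently, one bounded by $1$ on $[-1,1]^d$ has coefficient sum at most $C^m$.
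- **Markov.** A polynomial bounded by $1$ on $[-1,1]$ has derivative bounded by $m^2$ there.
- **Remez.** A trigonometric polynomial bounded by $1$ on a fixed arc is bounded by $C^m$ on $\mathbb R$.

### B. Curves on the Sphere

Let $E_m(\cdot)$ be the uniform distance on $[-1,1]$ to the real polynomials of degree at most $m$. The following lemma says that the powers of the coordinates of a spherical curve cannot all be very close to polynomials. It needs no regularity of the curve.

**Lemma 4.** *Let $u:[-1,1]\to S^2$ be nonconstant, and put*
$$\eta_m=\max\{E_m(u_i^{\,j}):\ i\le3,\ 1\le j\le m/\log m\}.$$
*For every $\varepsilon>0$, we have $\eta_m\ge(\log m)^{-(2+\varepsilon)m}$ for all large $m$, and $\eta_m\ge(\log m)^{-(1+\varepsilon)m}$ for infinitely many $m$.*

*Proof:* Let $r=(\log m)^{1+\varepsilon/3}$, and let $n$ be the power of two in $(m/(2\log m),\,m/\log m]$. We show that if either claim fails, then for infinitely many $m$ there are holomorphic functions $P_i$ with
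$$|P_i|\le2r^{2\log m}\text{ on }\mathcal E_r,\qquad|P_i|\le2\text{ on }\mathcal E_r\cap\mathbb R,\qquad\|P_i-u_i\|_{[-1,1]}=o(1).\tag{6}$$

Suppose the first claim fails at a large $m$, so that $\eta_mr^{2m}=o(1)$. Let $P_{ij}$ be the best approximant of $u_i^{\,j}$. The polynomials $P_{ij}^2-P_{i,2j}$, for $2j\le n$, and $\sum_iP_{i1}^2-1$ have degree at most $2m$. They are bounded by $9\eta_m$ on $[-1,1]$, hence by $1$ on $\mathcal E_r$. The numbers $M_j=\max(1,\|P_{ij}\|_{\mathcal E_r})$ therefore satisfy $(M_j/2)^2\le M_{2j}/2$. Iterating gives
$$(M_1/2)^n\le M_n/2\le r^m .$$
Thus $P_i=P_{i1}$ satisfies (6).

Suppose the second claim fails. Telescoping the best approximants extends each $u_i$ to an entire function $P_i$, real on $\mathbb R$, with $\sum_iP_i^2=1$. For large $m$ and every $m'\ge m$ we have $E_{m'}(u_i^n)\le(2r)^{-m'}$. Telescoping from degree $m$ gives $|P_i|^n\le3r^m$ on $\mathcal E_r$. Again (6) holds.

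Finally, $\mathcal E_r$ contains the disc $|t|\le r/3$. In its upper or lower half, the circular arc has harmonic measure at most $C|t|/r$ at points with $|t|\le r/6$. The maximum principle for $\log|P_i|$ yields
$$\log(|P_i(t)|/2)\le C|t|/s,\qquad s=\frac r{\log m\,\log r}\to\infty .$$
So $|P_i|\le C$ on $|t|\le s$, and $|P_i'|\le C/s$ on $[-1,1]$. By (6), $u$ is constant, a contradiction. ■

### C. Six Coordinates

**Theorem 1.** *Suppose Assumption 1 holds. Let $d\le6$, and let $\iota$ be continuous on a nonempty open set $U\subset\operatorname{int}\mathbb G$. The following hold almost surely.*

*(a) Let $(\sigma_f,l)$ be chosen, possibly from the data, in a fixed compact subset of $(0,\infty)^2$. For every $\varepsilon>0$,*
$$\|f-\mu_N\|_U\ge N^{-(2+\varepsilon)\lambda_N}\quad\text{for all large }N.$$
*For infinitely many $N$, this holds with $1+\varepsilon$ in place of $2+\varepsilon$.*

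*(b) For each $a>0$ there is $c>0$ such that, for all large $N$ and all $(\sigma_f,l)\in(0,\infty)^2$,*
$$\|f-\mu_N\|_{\mathbb G}\le N^{-a}\quad\Longrightarrow\quad\|\sigma_N\|_{\mathbb G}^2\ge c\Lambda_3^6/N .$$

*(c) Let $\iota$ be position with the axis-angle vector or with Euler angles, and use balanced designs. Fixed hyperparameters give $\|f-\mu_N\|_{\mathbb G}\le N^{-(1-o(1))\lambda_N}$. A suitable growing amplitude gives $\|f-\mu_N\|_{\mathbb G}\le N^{-1/2+o(1)}$ and $\|\sigma_N\|_{\mathbb G}^2\le C\Lambda_3^6/N$.*

*Proof:* Pad $\iota$ with zeros so that $d=6$. If two poses in $U$ share a code, then $\mu_N$ agrees at them while $f$ almost surely does not, and (a), (b) are immediate.

Otherwise, by invariance of domain, $\iota|_U$ is a homeomorphism onto an open set. This set contains a cube with centre $z_0$ and half-side $r_0$. The first column of $R$ is nonconstant on the preimage of the cube. Choose an affine segment $z(t)$, $|t|\le1$, in the cube along whose preimage $g(t)\in U$ this column $u(t)$ is nonconstant. Write $E_m(h)$ for the seminorm $E_m(h\circ g)$.

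Let $(i,j)$ attain $\eta_m$. As a polynomial in $w$, the function $P=R_{i1}^{\,j}$ has $[P]\le C^m$. Lemmas 3 and 4 therefore give an $h$ of unit norm in the RKHS of $\mathrm k_{\rm Hom}$ with $E_m(h)\ge C^{-m}\eta_m$.

Write $f=\xi h+f'$ with $\xi$ standard normal and independent of $f'$. Given $f'$, the values of $\xi$ with $E_m(f)\le m^{-2}E_m(h)$ lie in an interval of length $2m^{-2}$. By Borel–Cantelli, $E_m(f)\ge C^{-m}\eta_m$ for all large $m$.

Put $B=\sigma_f\|\mu_N\|_\iota$ and $X=\max(1,l\sqrt m)$. Then $E_m(\mu_N)\le B(C/X)^m$. For $X\ge2$ this follows from (3) and Cauchy's estimate on $|t|=X$. For $X<2$ it follows from $|\mu_N|\le B$. Hence
$$\|f-\mu_N\|_U\ge C^{-m}\eta_m-B(C/X)^m,\tag{7}$$
with constants independent of $(\sigma_f,l)$.

(a) The mean minimizes $\|h\|_\iota^2+\sigma_n^{-2}\sum_j(y_j-h(g_j))^2$. Comparison with $h=0$ gives $B=O(\sqrt N)$. Take $m=\lceil(1+\varepsilon)\Lambda_2\rceil$. The last term of (7) is at most $N^{-\varepsilon/2+o(1)}$, whereas
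$$m\log\log m=(1+\varepsilon+o(1))\lambda_N\log N,\qquad m=o(\lambda_N\log N).$$
As $N$ varies, $m$ takes every large integer value. Both claims follow from Lemma 4, since $\varepsilon$ is arbitrary.

(b) We may assume $a\le1/4$. We first show that accuracy forces a lower bound on the amplitude. Take $m=\lfloor a\Lambda_3/3\rfloor$. Lemma 4 gives $C^{-m}\eta_m\ge2N^{-a}$, so (7) implies $B\ge N^{-a}(X/C)^m$. Also $B\ge\|\mu_N\|_{\mathbb G}\ge\|f\|_{\mathbb G}/2$. The geometric mean with weights $1/4$ and $3/4$ gives $B\ge N^{-a/4-o(1)}X^{m/4}$.

By the normal equations,
$$\sigma_n^2\|\mu_N\|_\iota^2=\textstyle\sum_j(y_j-\mu_N(g_j))\mu_N(g_j)=\sum_j\zeta_jf(g_j)+O(N^{1-a}).$$
Given $f$, the last sum is a sub-Gaussian martingale, so it is $O(N^{3/4})$ almost surely. Therefore
$$\sigma_f\sqrt N\ge N^{a/4-o(1)}X^{m/4}.\tag{8}$$

Let $n=\lfloor m/4\rfloor$ and $x=(\iota-z_0)/l$. Consider the space $W$ of functions $h=e^{-\|x\|^2/2}P(x)$ with $\deg P\le n$. Its dimension is $D=\binom{n+6}6$. On the cube $\|x\|_\infty\le\varrho:=\min(\sqrt n,r_0/l)$ we have $|P|\le e^{3n}\|h\|_{\mathbb G}$. Bernstein's coefficient bound and (2) give
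$$\sigma_f\|h\|_\iota\le(C\sqrt n/\varrho)^n\|h\|_{\mathbb G}\le(CX)^n\|h\|_{\mathbb G}.$$
By (8), $\|h\|_\iota^2\le N^{1-a/3}\|h\|_{\mathbb G}^2$ on $W$.

A $\|\cdot\|_N$-orthonormal basis $h_1,\dots,h_D$ of $W$ satisfies $\sum_ih_i(g)^2\le\sigma_N^2(g)$. Thus
$$D=\textstyle\sum_i\|h_i\|_N^2\le\big(DN^{1-a/3}+N\sigma_n^{-2}\big)\|\sigma_N\|_{\mathbb G}^2 .$$
Since $D\asymp\Lambda_3^6$, the claim follows.

(c) In these coordinates $R$ is entire of exponential type. By (4), $f=G\circ\iota$ with $|G|\le\Xi\exp(Ce^{Cr})$ on the polydisc of radius $r$. The choice $r=c\log m$ gives $|G_n|_1\le\Xi e^m(C/\log m)^n$. Applying Lemma 3 to the degree-$m$ Taylor polynomial of $G$ produces $h$ with
$$\|f-h\|_{\mathbb G}\le\Xi(C/\log m)^m,\qquad\sigma_f\|h\|_\iota\le\Xi C^m\sqrt{m!}.$$
For fixed hyperparameters, insert $m=\lfloor(1-\varepsilon)\Lambda_2\rfloor$ in (5) and let $\varepsilon\to0$.

For the last claim, fix $l$ and take $m=\lceil\Lambda_3\rceil$ and $\sigma_f=m^m$. Then $\|h\|_\iota\le1$ and $\|f-h\|_{\mathbb G}\le N^{-1+o(1)}$. Lemma 2 applies with degree $3m$ and $D\le C\Lambda_3^6$, and (5) completes the proof. ■

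*Remark 1.* With six coordinates, fixed hyperparameters and a balanced design, $\sigma_N\le N^{-1/2+o(1)}$ while the error is at least $N^{-o(1)}$. A valid bound $|f-\mu_N|\le\beta\sigma_N$ then needs $\beta\ge N^{1/2-o(1)}$. This holds on arbitrarily small sets $U$, away from every coordinate singularity.

### D. Seven Coordinates

**Definition 1.** An encoder $z:\mathbb G\to\mathbb R^d$ is *algebraic* if $\Pi(z)=0$ on $\mathbb G$ for a nonzero real polynomial $\Pi$, and $(p,R)=\phi(z)$ for a polynomial map $\phi$.

After a linear change of variables, we may assume that $\Pi$ contains the term $z_d^J$, where $J=\deg\Pi$. Let $b=\deg\phi$ and $s=b+1$. The *shear* of $z$ is the encoder $\iota=(x_1,\dots,x_d)$ with
$$x_i=z_i+z_{i-1}^{\,s}\quad(2\le i\le d),\qquad x_1=\Big(M+z_1-\sum_{i\ge2}x_i^2\Big)^{1/2}.\tag{9}$$
The constant $M$ is chosen to keep the radicand at least $1$. The triangular part resembles Nagata's substitution in Noether normalization, and it lowers polynomial degrees. The first coordinate lets us cancel the Gaussian factor in (2).

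**Lemma 5.** *The shear of an algebraic encoder is algebraic. For all hyperparameters of the prior and of the model, there is $C$ such that $f\in\mathcal H_\iota$ and $\|f\|_\iota\le C\Xi$ almost surely.*

*Proof:* We have $z_1=\|x\|^2-M$, so recursively $z$ is a polynomial function of $x$. The range of this polynomial map contains an open set. Hence $\Pi(z(x))\not\equiv0$, which proves the first claim.

On $\mathbb G$ we may apply the rules
$$z_i^s\to x_{i+1}-z_{i+1}\quad(i<d),\qquad z_d^J\to z_d^J-\Pi(z).$$
Give each $z_i$ weight $1$ and each $x_i$ weight $s$. No rule increases the weight. Each rule lexicographically decreases the pair (degree in $z$, exponent of $z_d$). Rewriting therefore ends with terms $x^\beta z^\gamma$ in which $\gamma_i<s$ for $i<d$ and $\gamma_d<J$.

There are finitely many such $\gamma$. Fix one reduction of each product $z_iz^\gamma$. By induction on $n$, a monomial $z^\alpha$ of degree $n$ equals a combination of reduced terms of weight at most $n$, with coefficient sum at most $C^n$. Each reduced $z^\gamma$ is a fixed polynomial in $x$. Thus $z^\alpha$ agrees on $\mathbb G$ with a polynomial in $x$ of degree at most $n/s+C$ and coefficient sum at most $C^{n+1}$. By (2),
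$$\big\|e^{-\|x\|^2/2l^2}z^\alpha\big\|_\iota\le C^{n+1}(n!)^{1/(2s)}.$$
Now use $1=e^{-\|x\|^2/2l^2}e^{(M+z_1)/2l^2}$ and expand the second factor in powers of $z_1$. This gives
$$\|z^\alpha\|_\iota\le\sum_{j\ge0}\frac{C^{n+j+1}((n+j)!)^{1/(2s)}}{j!}\le C^{n+1}(n!)^{1/(2s)}.$$
By (4), $F_n\circ w$ is a polynomial in $z$ of degree at most $bn$ and coefficient sum at most $\Xi C^n/\sqrt{n!}$. Hence
$$\|f\|_\iota\le\Xi\sum_nC^{n+1}(n!)^{b/(2s)-1/2},$$
and the series converges because $b<s$. ■

Position together with a unit quaternion $q$ of $R$ is an algebraic encoder with $d=7$, $\Pi=\|q\|^2-1$ and $b=2$. Any choice of the sign of $q$ is discontinuous somewhere. The next lemma removes this defect without adding a coordinate. Its second step is the Gromov–Winkelmann construction for avoiding a set of codimension two [17], [18], carried out over the reals.

**Lemma 6.** *There is an algebraic encoder $\mathbb G\to\mathbb R^7$ that is a smooth embedding.*

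*Proof:* *Step 1: a smooth model.* Embed $SO(3)$ smoothly in $\mathbb R^7$. The normal bundle is stably trivial because $SO(3)$ is parallelizable. Its rank is $4>3$, so it is trivial. A tubular neighbourhood thus has smooth coordinates $(p,R,t)\in\mathbb R^3\times SO(3)\times\mathbb R$. Let $\mathbb L\subset\mathbb R^7$ be the compact part where $|t|\le1$ and $p\in\mathbb B'$, a larger concentric ball.

Let $\mathcal S$ be the space of real symmetric $4\times4$ matrices, and put $Q(R)=qq^\intercal\in\mathcal S$. This matrix is smooth in $R$, and $R$ is a linear function of it. Define
$$Z=\{A\in\mathcal S_{\mathbb C}:\ \det A=0,\ \operatorname{tr}\operatorname{adj}A=0\}.$$
These two forms are coprime, as their restrictions to diagonal matrices show. So $Z$ has codimension two.

The maps $A_\tau=I-\tau(1-t)Q(R)$, $0\le\tau\le1$, form a homotopy on $\mathbb L$ that starts at a constant. It avoids $Z$ because three eigenvalues always equal $1$. Also $\det A_1=t$, and $\operatorname{adj}A_1=Q(R)$ where $t=0$.

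*Step 2: polynomial approximation.* We claim that $A_1$ is a $C^1(\mathbb L)$-limit of polynomial maps with real coefficients that send all of $\mathbb C^7$ into $\mathcal S_{\mathbb C}\setminus Z$.

Fix a real $A\notin Z$. The directions of the lines joining $A$ to the projective closure of $Z$ form a proper algebraic set. For a real direction $V$ outside this set, projection along $V$ maps $Z$ onto an algebraic set that misses the image of $A$. Hence some polynomial $h$ is invariant under translation along $V$, vanishes on $Z$, and has $h(A)\ne0$. Since $Z$ is invariant under conjugation, we may take $h$ real.

By compactness, finitely many such fields $h_kV_k$ span $\mathcal S$ at every point in the image of the homotopy. Let $\Psi(A,\theta)$ be the composition of the maps $A\mapsto A+\theta_kh_k(A)V_k$. For every complex $\theta$, these maps are bijections that fix $Z$ pointwise, so they preserve its complement.

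We have $\Psi(A,0)=A$, and $\partial_\theta\Psi(A,0)$ is onto along the homotopy. By the implicit function theorem, $A'=\Psi(A,\theta(A,A'))$ with a smooth function $\theta$, for $A'$ uniformly close to $A$. Subdividing $[0,1]$ therefore gives
$$A_1(z)=\Psi(\cdots\Psi(I,\theta^1(z))\cdots,\theta^n(z))$$
with real functions $\theta^j$ that are smooth near $\mathbb L$. Replacing them by $C^1$-close real polynomials proves the claim.

*Step 3: the decoder.* Let $A(z)$ be a close approximation from Step 2, and put $\Pi=\det A$. The zero set of $\Pi$ in $\mathbb L$ is the graph of a smooth, $C^1$-small function $t(p,R)$.

The polynomials $\Pi$ and $\operatorname{tr}\operatorname{adj}A$ have no common complex zero. By the Nullstellensatz, some real polynomial $\chi$ satisfies $\chi\operatorname{tr}\operatorname{adj}A=1$ wherever $\Pi=0$. On the graph, $A$ has rank three, and
$$\chi\operatorname{adj}A=\operatorname{adj}A/\operatorname{tr}\operatorname{adj}A$$
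is the orthogonal projector onto its kernel. It therefore equals $Q(\tilde R(z))$ for a polynomial map $\tilde R$ that takes values in $SO(3)$ on the graph.

Let $\tilde p(z)$ be a polynomial that is $C^1$-close to $p$. The graph map followed by $\phi=(\tilde p,\tilde R)$ is $C^1$-close to the identity of $\mathbb B'\times SO(3)$. It is thus an embedding whose image contains a neighbourhood of $\mathbb G$. Its inverse, followed by the graph map, is the required encoder. ■

**Theorem 2.** *Suppose Assumption 1 holds. There is a smooth embedding $\iota:\mathbb G\to\mathbb R^7$ with the following properties for all fixed hyperparameters of the prior and of the model.*

*(a) For every sampling rule, $N\ge2$ and $\delta\in(0,1)$,*
$$\Pr\Big\{\forall g\in\mathbb G:\ |f(g)-\mu_N(g)|\le C\big((\log N)^{7/2}+\sqrt{\log(1/\delta)}\big)\sigma_N(g)\Big\}\ge1-\delta .$$

*(b) For balanced designs and large $N$, $\|\sigma_N\|_{\mathbb G}^2\le C\Lambda_2^6/N$, and almost surely $\|f-\mu_N\|_{\mathbb G}\le N^{-1/2}(\log N)^7$.*

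*Both properties also hold for the explicit, discontinuous encoder (9) with $z=(p,q)$ and $s=3$.*

*Proof:* Shear the encoder of Lemma 6. The result is a smooth embedding because $z$ is a polynomial function of $x$. Both encoders take values in an algebraic hypersurface of $\mathbb R^7$. Lemma 2 therefore applies with $D\le C\Lambda_2^6$, and it gives $\Gamma\le C(\log N)^7$. (Such dimension counts are used for kernel approximation in [19].)

By Lemma 5 we may take $h=f$ in Lemma 1. The Gaussian tail of $\Xi$ then gives (a). Part (b) follows from Lemma 2 and from (a) with $\delta=N^{-2}$. ■

### E. Unit Quaternions

Without the shear, seven coordinates can lose half of the exponent.

**Theorem 3.** *Suppose Assumption 1 holds, fix the hyperparameters, and let $\iota=(p,q)$ be continuous on a nonempty open set $U\subset\mathbb G$. Almost surely, balanced designs give $\|f-\mu_N\|_{\mathbb G}\le N^{-1/4+o(1)}$. For every sampling rule, almost surely $\|f-\mu_N\|_U\ge N^{-1/4-o(1)}$.*

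*Proof:* Write $\sum_{j\le\Lambda_2/2}F_j\circ w$ as a polynomial $P$ in $(p,q)$. By (4), its error is at most $N^{-1/4+o(1)}$, and
$$[P]\le\Xi\sum_{j\le\Lambda_2/2}C^j\sqrt{(2j)!/j!}\le N^{1/4+o(1)}.$$
Lemma 3 and (5) give the upper bound. With the same $h$, Lemmas 1 and 2 give $\|\mu_N\|_\iota\le N^{1/4+o(1)}$ for every sampling rule.

For the lower bound, let $(p_0,q_0)$ encode a pose in $U$. Put $q(t)=q_0(\cos t+\mathbf i\sin t)$ and define
$$a(t)=f\big(p_0,R(q(t))\big),\qquad b(t)=H(p_0,q(t)),$$
where $H$ is the lift of $\mu_N$. On a fixed arc around $0$ we have $|a-b|\le\|f-\mu_N\|_U$.

Both functions are entire and $2\pi$-periodic. By (4) and (3), they are bounded by $\Xi\exp(Ce^{4|\operatorname{Im}t|})$ and $N^{1/4+o(1)}\exp(Ce^{2|\operatorname{Im}t|})$, respectively. Shifting contours bounds their Fourier coefficients:
$$|a_{\pm j}|\le\Xi C^jj^{-j/4},\qquad|b_{\pm j}|\le N^{1/4+o(1)}C^jj^{-j/2}\qquad(j\ge1).$$

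The process $a$ has covariance $\sigma_0^2\exp(c_0\cos2(t-t')-c_0)$, where $c_0=\rho_R/2l_0^2$. Thus $\mathbb E|a_{2n}|^2\ge\sigma_0^2e^{-c_0}(c_0/2)^n/n!$. Since $a_{2n}$ is Gaussian, Borel–Cantelli gives $|a_{2n}|\ge C^{-n}n^{-n/2}$ for large $n$.

Take $n=\lceil(\frac12+\varepsilon)\Lambda_2\rceil$ with $\varepsilon<\frac12$. Then $|b_{2n}|\le N^{-1/4-\varepsilon+o(1)}$, so
$$|a_{2n}-b_{2n}|\ge N^{-1/4-\varepsilon/2-o(1)}.$$
Truncating $a-b$ at degree $4\Lambda_2$ changes it by at most $N^{-1+o(1)}$. The Remez inequality transfers the lower bound to the arc with a loss of $N^{o(1)}$. Let $\varepsilon\to0$. ■

## IV. Application to Visual Target Tracking

### A. Error Dynamics

Let the target obey $\dot g=g\hat{\boldsymbol f}(g)$, where $\wedge$ maps $\mathbb R^6$ to $se(3)$. Each component of $\boldsymbol f$ satisfies Assumption 1 and is learned with the same encoder, giving $\boldsymbol\mu_N$.

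We use the observer and controller of [1], [20], and we treat the estimation error as measured, as is done in [1]. Let $\bar g$ be the estimated target pose, $g_{ee}=\bar g^{-1}g$ the estimation error, and $g_{ce}$ the error from the desired camera pose. Their vector forms $(p,\frac12(R-R^\intercal)^\vee)$ are $\boldsymbol e_e$ and $\boldsymbol e_c$, and $\boldsymbol e=(\boldsymbol e_c,\boldsymbol e_e)$. The closed loop is
$$\dot g_{ce}=\hat{\boldsymbol u}_cg_{ce}-g_{ce}\hat{\boldsymbol u}_e,\qquad\dot g_{ee}=\hat{\boldsymbol u}_eg_{ee}+g_{ee}\hat{\boldsymbol f}(g),\tag{10}$$
$$\boldsymbol u_c=-k_c\boldsymbol e_c-\mathrm{Ad}_{R_{ce}}\mathrm{Ad}_{R_{ee}}\boldsymbol\mu_N(\bar g),\qquad\boldsymbol u_e=-k_e(\boldsymbol e_e-\mathrm{Ad}_{R_{ce}}^\intercal\boldsymbol e_c)-\mathrm{Ad}_{R_{ee}}\boldsymbol\mu_N(\bar g),$$
with $\mathrm{Ad}_R=\operatorname{diag}(R,R)$ and fixed gains $k_c,k_e>0$.

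Let $\mathcal P_N(U)$ be the supremum of $\|\boldsymbol e(t)\|$ over solutions that start with $g_{ce}=g_{ee}=I$, for as long as $g$ and $\bar g$ stay in $U$. Let $L_f$ satisfy $\|\boldsymbol f(g)-\boldsymbol f(\bar g)\|\le L_f\|\boldsymbol e_e\|$ for poses in $\mathbb G$ with relative angle at most $\pi/2$.

### B. Pursuit Performance

**Theorem 4.** *(a) If $\iota$ is real analytic on $U$, the lower bounds of Theorem 1(a) and Theorem 3 hold for $\mathcal P_N(U)$, under their respective hypotheses and for all fixed gains.*

*(b) Use the smooth encoder of Theorem 2, common fixed hyperparameters and balanced designs. Almost surely on the event $\kappa:=\frac14\min(k_c,k_e)-L_f>0$, we have $\mathcal P_N(\mathbb G)=O(N^{-1/2}(\log N)^7)$.*

*Proof:* Here constants may also depend on $\boldsymbol f$ and on the gains.

(a) Choose a small cube $U'\subset U$ in an analytic chart. Let $v$ be the component of $\boldsymbol f-\boldsymbol\mu_N$ with the largest supremum $\Delta$ on $U'$. The lower bounds of Sec. III apply to $U'$, so in particular $\Delta\ge1/N$.

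By (3) and $\|\mu_N\|_\iota=O(\sqrt N)$, the function $v$ is holomorphic and $O(\sqrt N)$ on a fixed larger polydisc. Its Taylor polynomial of degree $C\log N$ is therefore within $1/N$ of it in $C^1(U')$. Markov's inequality gives $\|\nabla v\|_{U'}\le C\Delta\log^2N$. Hence $U'$ contains a ball of radius $\varrho=c/\log^2N$ on which $v$ has one sign and $|v|\ge\Delta/2$.

Start the target at the centre of this ball, and write $\mathcal P=\mathcal P_N(U)$. If $\mathcal P\le c'\varrho$ for a small $c'$, then $g$ and $\bar g$ stay in the ball for a time $T\ge c\varrho$. During this time (10) gives
$$\dot g_{ee}=(\boldsymbol f-\boldsymbol\mu_N)(\bar g)^\wedge+O\big((1+\Delta)\mathcal P\big).$$
Integrating the entry that contains $v$ yields $C\mathcal P\ge T\Delta/2-CT(1+\Delta)\mathcal P$, and so $\mathcal P\ge c\varrho\Delta$. In either case,
$$\mathcal P\ge c\min(1,\Delta)/\log^2N .$$
The claim follows because $\log^2N=N^{o(\lambda_N)}$.

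(b) We follow the storage function argument of [1], [20]. Put $S=\frac12\sum_{j\in\{c,e\}}(\|p_{je}\|^2+\operatorname{tr}(I-R_{je}))$. While $S<1$, both error angles are below $\pi/2$ and $\frac12\|\boldsymbol e\|^2\le S\le\|\boldsymbol e\|^2$. With $\Delta=\sup_{\mathbb G}\|\boldsymbol f-\boldsymbol\mu_N\|$, differentiation gives
$$\begin{aligned}\dot S&=-k_c\|\boldsymbol e_c\|^2-k_e\|\boldsymbol e_e-\mathrm{Ad}_{R_{ce}}^\intercal\boldsymbol e_c\|^2+\boldsymbol e_e^\intercal\mathrm{Ad}_{R_{ee}}\big(\boldsymbol f(g)-\boldsymbol\mu_N(\bar g)\big)\\&\le-\kappa\|\boldsymbol e\|^2+\Delta\|\boldsymbol e\|.\end{aligned}$$
Once $\Delta<\kappa$, a solution starting at $S=0$ cannot exceed $S=(\Delta/\kappa)^2$. Hence $\mathcal P_N(\mathbb G)\le\sqrt2\Delta/\kappa$, and Theorem 2(b) applies. ■

## V. Comparison of Kernels

For the encoder $w$ of [1], apply Lemma 3 to $P=\sum_{n\le\Lambda_2}F_n$, which has $[P]\le N^{o(1)}$. Then (5) gives the error $N^{-1/2+o(1)}$. With fixed hyperparameters and balanced designs, the rates are as follows.

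| Coordinates | $d$ | Uniform learning error |
|---|---|---|
| Any encoder continuous on an open set | $\le6$ | at least $N^{-(2+o(1))\lambda_N}$ |
| Position with axis-angle or Euler angles | 6 | $N^{-\Theta(\lambda_N)}$ |
| Position with unit quaternion | 7 | $N^{-1/4+o(1)}$ |
| Encoders of Theorem 2 | 7 | at most $N^{-1/2+o(1)}$ |
| Homogeneous form [1] | 12 | at most $N^{-1/2+o(1)}$ |

Polynomials of degree $m$ in $w$ have degree at most $2m$ on the quadric $\|q\|=1$ in $\mathbb R^7$. So Lemma 2 gives the kernel of [1] a posterior variance of $O(\Lambda_2^6/N)$, as in Theorem 2. By Theorem 1(b), a six-coordinate model tuned to any polynomial accuracy has a worst-case variance that is larger by a factor of at least
$$c\,\Big(\frac{\log\log N}{\log\log\log N}\Big)^6 .$$
Free tuning thus narrows the gap greatly, but it does not close it.

These statements are asymptotic and do not rank the kernels on small datasets. The seven-coordinate kernels also give up the left invariance of $\mathrm k_{\rm Hom}$, and their constants may be large.

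## VI. Conclusion

Under the rigid motion prior of [1], a squared exponential model with fixed hyperparameters can be reduced from twelve pose coordinates to seven. It keeps smoothness, a valid uniform error bound and the optimal rate exponent. With six coordinates that are continuous on some open set, no polynomial rate is possible for bounded hyperparameters. For locally analytic coordinates, the same loss appears in the pursuit error at any fixed gains.
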